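# Exact Summary Information for Hierarchical Plans with Repeatable Actions and Unboundedly Many Intentions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summaries of hierarchical agent plans were introduced to reason about plans that run concurrently. Yet the existing must-literal algorithm for plans with first-order variables is incomplete, and it excludes both recursion and interleaving. We study exact summaries for agents that may run any number of intentions at once, including copies of the same goal. Plans may be recursive and partially ordered, predicates may have any arity, and the number of objects is unbounded. We assume function-free terms, quantifier-free conditions, and no failure recovery. In this setting we prove a dichotomy on STRIPS actions. If no action can falsify its own precondition, then must and may literals are computable for every plan-library. If some action can, they are undecidable, even for libraries without subgoals or partial order. With the actions as part of the input, the decidable case is 3-EXPTIME-complete. It drops by one exponential for bounded predicate arity, and by another when beliefs change only through single additions and deletions.

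## 1 INTRODUCTION

This paper determines when the effects of first-order hierarchical plans can be summarised exactly, given that arbitrarily many other plans may run alongside them. Hierarchical Task Network (HTN) planners and Belief-Desire-Intention (BDI) agents describe a goal by the ways in which it can be decomposed. To reason about the goal before decomposing it, one needs to know what it must bring about and what it may bring about.

Clement et al. [6] and Thangarajah et al. [19] developed such summaries to coordinate concurrent plans. Their hierarchies are propositional and non-recursive. De Silva, Sardina and Padgham [9] added first-order variables. Their algorithm is sound but incomplete, and it treats a non-recursive, totally ordered plan running alone. They leave recursion, partial order and conditions for completeness to future work.

They also identify a difficulty with may literals. A branch that is impossible in isolation can be enabled by a step of another plan. The summaries of [6] allow for such a step whether or not the agent has one, and [9] settles for the literals that are merely mentioned. Neither decides whether the agent's plans can actually produce the step.

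An exact answer might seem out of reach. With recursion and partial order, even propositional HTN plan existence is undecidable [10]. Olz et al. [16, 17] obtain efficient summaries of ground recursive domains by ignoring executability, and Balasubramanian [3] regains decidability for ground plan existence by bounding context switches. Over infinitely many objects, verification has been made decidable by bounding the number of true atoms [8], or by restricting access to recent objects [1].

We impose none of these bounds. Instead we use the fact that a BDI agent can adopt any number of intentions, and that testing a belief and updating it are separate steps. The closest precedent is the work of Hague [14] and Esparza et al. [11], extended in [15], on arbitrarily many recursive processes that share a *finite* memory without locks. We borrow two ideas from it: a process can be imitated by a copycat, and the order of first writes matters more than the later writes. Related models with data [2, 13] have finite-control processes and finitely many registers.

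In our setting, the shared memory is an unbounded relational structure, and every recursive call carries objects. We handle this by gluing together whole executions along a few shared objects. This adapts the amalgamation of structures used for guarded logics [12] and read-only databases [4] to structures that change over time.

Our contributions are the following. All concern function-free libraries with quantifier-free conditions, executed without failure recovery by any number of intentions.

1. We give a sound and complete summarisation algorithm for recursive, partially ordered, first-order libraries whose actions are *repeatable*, meaning that no action falsifies its own precondition (Theorems 1–4). We determine the exact complexity of the problem (Theorem 5).
2. We show that repeatability cannot be weakened. Every STRIPS action-library that lacks it makes the problem undecidable (Theorem 6).
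3. We extend the algorithm to one additional non-recursive plan that is executed once and may use arbitrary STRIPS actions (Theorem 7).

## 2 THE HIERARCHICAL FRAMEWORK

We use the fragment of CANPlan [18] adopted in [9], with recursion and parallel composition restored.

There is a countably infinite set of *objects*. A term is a variable or a constant naming an object. A *belief base* $B$ is a finite set of ground atoms, and all other atoms are false. An expression is *over* a set $S$ if all its objects belong to $S$. We write $B|_S$ for the atoms of $B$ over $S$. A *condition* is a quantifier-free formula over belief predicates and equality.

Programs are given by

$$P ::= \mathit{nil} \mid \mathit{act} \mid\ ?\phi \mid +b \mid -b \mid\ !e \mid P;P \mid P\parallel P .$$

Actions, tests, additions and deletions are *primitive*, and $!e$ posts the event-goal $e$. A *plan-library* $\Pi$ is a finite set of rules $e:\psi\leftarrow P$, where $\psi$ is a condition. A ground instance of a rule assigns objects to all its variables, so variables absent from $e$ are chosen nondeterministically.

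An *action-library* $\Lambda$ gives each action a precondition and an effect, whose variables are among the action's parameters. The precondition is a conjunction of literals, equalities and inequalities. The effect is a set of literals.

An *operator* $o$ is a pair of finite consistent sets of ground literals, $pre(o)$ and $\mathit{eff}(o)$. It is an *update* if $\mathit{eff}(o)\neq\emptyset$. We write $B[o]$ for the result of making $\mathit{eff}(o)$ true in $B$. The set $post(o)$ consists of $\mathit{eff}(o)$ and the literals of $pre(o)$ that it does not contradict.

Each ground primitive $\alpha$ has a set $ops(\alpha)$ of operators:

- $+b$ has $(\emptyset,\{b\})$, and $-b$ has $(\emptyset,\{\neg b\})$.
- $?\phi$ has $(L,\emptyset)$ for each truth assignment $L$ to the belief atoms of $\phi$ that satisfies $\phi$.
- An action has the operator given by $\Lambda$. It has none if one of its equalities or inequalities fails, or if its precondition or effect is inconsistent.

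Ground programs take the following steps, with $\mathit{nil}$ a unit for both compositions:

- $\alpha\xrightarrow{o}\mathit{nil}$ if $o\in ops(\alpha)$.
- $!e\xrightarrow{o}P$ if $e:\psi\leftarrow P$ is a ground instance of a rule and $o\in ops(?\psi)$.
- If $P\xrightarrow{o}P'$, then $P;Q\xrightarrow{o}P';Q$, and $P\parallel Q\xrightarrow{o}P'\parallel Q$, and $Q\parallel P\xrightarrow{o}Q\parallel P'$.

A *trace* is the sequence of operators along a sequence of steps. It is *complete* if it leads to $\mathit{nil}$.

**Definition 1 (Run).** An *agent* is a tuple $\mathcal A=(\Pi,\Lambda,G,I)$, where $G$ is a set of *top-level* event-goal types and $I$ is a constraint on initial belief bases. A *run* starts with a belief base satisfying $I$ and finitely many *intentions*. Each intention is a ground instance $!g$ of a top-level goal, and repetitions are allowed. The run then takes finitely many steps. In each, one intention moves by some $P\xrightarrow{o}P'$ with $B\models pre(o)$, and the current belief base $B$ becomes $B[o]$. An intention *finishes* when it reaches $\mathit{nil}$.

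An intention may wait before its first step, so this covers goals that arrive over time. A blocked intention simply waits. The successful HTN executions of [9] correspond to the runs that have a single intention, which finishes.

## 3 ASSUMPTIONS

Unlike [9], we require neither a ranking of event-goals nor that context conditions guarantee success. Our main assumption concerns actions.

**Definition 2 (Repeatable and Plain).** An action-library is *repeatable* if $pre(o)\cup\mathit{eff}(o)$ is consistent for every operator $o$ of a ground action. It is *plain* if its actions have no effects on beliefs, so that beliefs change only through $+b$ and $-b$.

Plain libraries are repeatable. When $\Lambda$ is repeatable, $post(o)=pre(o)\cup\mathit{eff}(o)$ for every operator of a primitive.

Repeatability restricts single steps only. For instance, the plan-rule

$$move(X,Y): at(X)\land\neg at(Y)\leftarrow -at(X);\ +at(Y)$$

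is allowed. Any STRIPS action is also allowed once it is split into a test of its precondition followed by an action with its effects. What is excluded is testing a literal and falsifying it in one indivisible step.

**Definition 3 (Initial Constraint).** The constraint $I$ is a finite conjunction of ground conditions and of sentences $\forall\mathbf x\,(b\rightarrow\phi)$, where $b$ is a belief atom and $\phi$ is a condition whose variables all occur in $b$.

The empty conjunction admits every belief base, as in [9]. Other constraints can express argument types, declare predicates initially empty, or fix the initial belief base completely.

Throughout, $C$ is the set of constants in the input. Runs are invariant under *renamings*, that is, permutations of the objects that fix $C$ pointwise.

## 4 SUMMARY INFORMATION

Under interleaving, we must distinguish what an intention does from what survives the actions of other intentions. Say that a trace *leaves* a ground literal $l$ if some operator in it mentions the atom of $l$, and the last such operator $o$ has $l\in post(o)$.

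**Definition 4 (Summary Information).** Let $e(\mathbf x)\in G$, and let $l$ be a literal with variables among $\mathbf x$. Consider all pairs of a run and an intention $!e\theta$ that finishes in it. Then $l$ is

- a *must literal* of $e$ if the intention's trace always leaves $l\theta$;
- a *may literal* of $e$ if the intention's trace sometimes leaves $l\theta$;
- a *stable literal* of $e$ if the run's last belief base always satisfies $l\theta$.

The three *summary problems* ask, given $\mathcal A$, $e$ and $l$, whether $l$ is of the respective sort.

If runs are restricted to one intention and $I$ is empty, must and stable literals both coincide with the must literals of [9].

All three problems can be reduced to one question. The *success problem* asks whether some intention for a given top-level goal finishes in some run.

**Theorem 1.** *For agents with repeatable actions, each summary problem is polynomial-time equivalent to the success problem or its complement. The reductions leave $\Lambda$ unchanged and add no belief predicates other than propositions.*

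*Proof.* Given a top-level goal $g$, add a top-level goal $g'$ with body $!g;+p$, where $p$ is new. If $g$ can succeed, then $p$ is a may literal of $g'$, and $\neg p$ is neither must nor stable. Otherwise $p$ is not a may literal, and $\neg p$ is vacuously both must and stable.

Conversely, let $\bar l$ be the complement of $l$. Then $l$ fails to be stable exactly when a new top-level goal with body $!e(\mathbf x);?\bar l$ can succeed.

For must and may literals we build a read-only observer of $e$. Add a proposition $late$ and a top-level goal with body $+late$. For a primitive $\alpha$, let $\phi_\alpha$ say that $\alpha$ is executable and would change nothing. For a test this is the tested condition, and otherwise it is the conjunction of precondition and effects. Let $\mu_\alpha$ be the equality formula saying that the atom of $l$ occurs in $\alpha$. Define

$$\begin{aligned}
\alpha^0&=\ ?(\phi_\alpha\land\neg\mu_\alpha),\\
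\alpha^1&=\ ?(\phi_\alpha\land((\mu_\alpha\land late)\rightarrow l)),\\
\alpha^2&=\ ?(\phi_\alpha\land\mu_\alpha\land late\land l).
\end{aligned}$$

Extend this to programs as follows, where $\circ$ is either composition.

- For $j=0,1$, let $\mathit{nil}^j=\mathit{nil}$ and $(P\circ Q)^j=P^j\circ Q^j$.
- Let $\mathit{nil}^2=\ ?\mathit{false}$, and let $(P\circ Q)^2$ choose between $P^2\circ Q^1$ and $P^1\circ Q^2$.
- Let $(!e')^j$ choose a rule $e':\psi\leftarrow P$ and continue with $(?\psi;P)^j$.

Using a new event-goal for each subprogram and each $j$, with $\mathbf x$ as extra parameters, keeps the size polynomial. Make $(!e)^0$ and $(!e)^2$ top-level.

Suppose an intention for $e$ finishes with a trace that leaves $l\theta$. An observer can perform its corresponding test immediately after each step of that intention. Start with $late$ false, and add it just before the test for the last mention of the atom. Then $(!e)^2$ succeeds.

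Now suppose that $(!e)^2$ succeeds. Replace each of its tests $\alpha^j$ by a step of $\alpha$. These steps are executable and change nothing, so they form a finished intention for $e$. The last one that mentions the atom is no earlier than the test $\alpha^2$. Hence $late$ holds there, and so does $l\theta$. Discarding the other observers and $late$ shows that $l$ is a may literal.

In the same way, $(!e)^0$ can succeed exactly when some finished intention for $e$ never mentions the atom. Finally, $l$ fails to be a must literal exactly when this happens or $\bar l$ is a may literal. A goal with two rules expresses this disjunction. ∎

## 5 EXTRACTING SUMMARY INFORMATION

Until Theorem 6, actions are repeatable. We first replace runs by objects in which intentions are independent of one another.

For a ground program $P$, let $L(P,\checkmark)$ be its set of complete traces. For an update $o$, let $L(P,o)$ be the set of traces $u$ such that $u\,o$ is a trace of $P$. A *target* $\tau$ is either $\checkmark$ or an update.

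A trace $o_1\ldots o_r$ is *readable* along belief bases $B_0\ldots B_m$ if there are positions $p_1\le\dots\le p_r$ with $B_{p_j}\models post(o_j)$ for every $j$.

**Definition 5 (History).** A *history* is a sequence $B_0\ldots B_m$ with $B_0\models I$ such that, for each $p<m$, either $B_{p+1}=B_p$ or the step has a *justification*. A justification consists of an update $o$, a ground top-level goal $g$ and a trace $u\in L(!g,o)$, such that $u$ is readable along $B_0\ldots B_p$, $B_p\models pre(o)$, and $B_{p+1}=B_p[o]$.

A top-level goal can succeed exactly when one of its complete traces is readable along some history. This is Lemma 8; all lemmas are proved in the Appendix.

Histories can involve arbitrarily many objects, so we examine a few at a time. Let $k\ge1$ bound the number of variables in a plan-rule and the arity of top-level goals. A *window* is a set $S\supseteq C$ with at most $2k$ further objects.

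**Definition 6 (View).** A *view* on a finite set $S$ is a non-empty sequence $h=s_0\ldots s_n$ of sets of atoms over $S$, called states. A history *realises* $h$ if it can be cut into consecutive non-empty *blocks* $0,\ldots,n$ so that the first and last belief bases of block $t$ both restrict to $s_t$ on $S$.

Within a block, the history may change atoms over $S$ freely, provided that it restores them. This freedom will let us combine histories that were found separately.

We write $h_{\le t}$ for $s_0\ldots s_t$. Views on $S$ and $T$ *agree* if their restrictions to $S\cap T$ are equal. When $\Lambda$ is plain, we only use views in which each step changes at most one atom.

**Definition 7 (Claim).** Let $h=s_0\ldots s_n$ be a view on a window $S$.

- The claim $\langle S,h\rangle$ is *valid* if some history realises $h$.
- For $i\le n$, and $P$ and $\tau$ over $S$, the claim $\langle S,h,i,P,\tau\rangle$ is *valid* if some history realises $h$ so that a trace in $L(P,\tau)$ is readable within blocks $i,\ldots,n$.

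Here $P$ is $\mathit{nil}$, a ground top-level goal, or a ground instance of a subprogram of $?\psi;Q$ for some rule $e:\psi\leftarrow Q$. Updates used as targets come from primitives in $\Pi$.

It remains to bound the length of views. A step $(s,s')$ with $s\neq s'$ has a *kind*. In general, its kind is the pair $(s,s')$ itself. When $\Lambda$ is plain, we use a coarser notion: the kind is the literal that becomes true.

**Definition 8 (Signature).** A step of a view is *new* if it changes the state and no earlier step has the same kind. All other steps are *old*. The *signature* $sig(h)$ consists of the first state, the sequence of new steps (as pairs of states), and the last state. We write $(h,i)\approx(h',i')$ if $sig(h)=sig(h')$ and $sig(h_{\le i})=sig(h'_{\le i'})$.

Let $N$ be the number of ground atoms over $|C|+4k$ objects. Put

$$\lambda=(4^N+3)\,2^N+1\ \text{ in general},\qquad \lambda=(2N+3)(N+1)+1\ \text{ if }\Lambda\text{ is plain}.$$

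**Algorithm 1.** Compute the least set of claims, with views of at most $\lambda$ states, that is closed under the rules below. Report that $g$ can succeed if this set contains a claim $\langle S,h,0,!g\theta,\checkmark\rangle$. In the rules, $h=s_0\ldots s_n$.

1. *Start.* If $s$ is a state over $S$ and $s\models I$, derive $\langle S,s\rangle$.
2. *Update.* From $\langle S,h\rangle$ and $\langle T,h',0,!g,o\rangle$, derive $\langle S,\,h\cdot(s_n[o]|_S)\rangle$. Here $g$ must be top-level, $h$ and $h'$ must agree, and the last state of $h'$ must satisfy $pre(o)$.
3. *Import.* From $\langle S,h\rangle$ and $\langle T,h',i,P,\tau\rangle$, derive $\langle S,h,i,P,\tau\rangle$. Here $h$ and $h'$ must agree, and $P$ and $\tau$ must be over $S\cap T$.
4. *Primitive.* From $\langle S,h\rangle$, derive:
   - $\langle S,h,i,\mathit{nil},\checkmark\rangle$;
   - $\langle S,h,i,\alpha,o\rangle$, for each update $o\in ops(\alpha)$;
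   - $\langle S,h,i,\alpha,\checkmark\rangle$, if $s_t\models post(o)$ for some $t\ge i$ and $o\in ops(\alpha)$.
5. *Sequence.* From $\langle S,h_{\le t},i,P,\checkmark\rangle$ and $\langle S,h,t,Q,\tau\rangle$, derive $\langle S,h,i,P;Q,\tau\rangle$.
6. *Parallel.* From $\langle S,h,i,P,\checkmark\rangle$ and $\langle S,h,i,Q,\checkmark\rangle$, derive $\langle S,h,i,P\parallel Q,\checkmark\rangle$.
7. *Prefix.* From $\langle S,h,i,P,o\rangle$, where $o$ is an update, derive the same claim for $P;Q$, for $P\parallel Q$ and for $Q\parallel P$.
8. *Call.* From $\langle S,h,i,?\psi;P,\tau\rangle$, derive $\langle S,h,i,!e,\tau\rangle$ if $e:\psi\leftarrow P$ is a ground instance of a rule.
9. *Exchange.* In a derived claim, replace $(h,i)$ by any $(h',i')\approx(h,i)$. For $\langle S,h\rangle$, take $i=i'=0$.

### 5.1 An illustrative example

The following library extends the going-to-work example of [9] with variables and a recursive search for lodging.

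$$\begin{aligned}
\mathit{friday}(X)&:\mathit{true}\leftarrow +intox(X);\ !home(X)\\
home(X)&:car(X)\land\neg intox(X)\leftarrow +\mathit{fuelUsed}(X)\\
home(X)&:\mathit{true}\leftarrow -car(X)\\
rest(X)&:intox(X)\land at(X,Y)\leftarrow\ !lodge(Y);\ -intox(X)\\
lodge(Y)&:hotel(Y)\leftarrow \mathit{nil}\\
lodge(Y)&:road(Y,Z)\leftarrow\ !lodge(Z)
\end{aligned}$$

If $\mathit{friday}$ is the only top-level goal, nothing deletes $intox$. Then $\neg car(X)$ is a must literal of $\mathit{friday}(X)$, and $\mathit{fuelUsed}(X)$ is not a may literal.

Now make $rest$ top-level too. Take $S=\{x,y\}$ and $s_0=\{car(x),at(x,y)\}$. Since $\mathit{friday}(x)$ can reach $+intox(x)$, Update gives the view $s_0s_1$, where $s_1=s_0\cup\{intox(x)\}$.

On the window $\{x,y,z\}$, the same derivation can be made with $road(y,z)$ and $hotel(z)$ true. There $lodge(y)$ can finish, and Import transfers this claim to $S$, forgetting $z$. So $rest(x)$ can reach $-intox(x)$, and Update gives $s_0s_1s_0$. The first rule for $home$ now applies at position 2, and $\mathit{fuelUsed}(X)$ is a may literal.

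Finally, suppose the context of $rest$ also requires $\mathit{fuelUsed}(X)$, and $I$ makes that predicate initially empty. Adding $\mathit{fuelUsed}(x)$ and deleting $intox(x)$ then each require the other to happen first. Update derives neither step, and the literal is again not a may literal.

### 5.2 Soundness and Completeness

**Theorem 2.** *Algorithm 1 terminates in time $2^{O(N\lambda)+\mathrm{poly}(|\mathcal A|)}$.*

*Proof.* The rules are invariant under renaming, and each instance involves at most $4k$ objects outside $C$. It therefore suffices to store claims up to renaming, and to try all rule instances over a fixed pool of $4k$ such objects. There are $2^{O(N\lambda)}$ views over this pool, and exponentially many windows, programs and targets. A rule has at most two premises, and every round but the last adds a claim. ∎

**Theorem 3.** *If $\Lambda$ is repeatable, every derived claim is valid. In particular, every goal reported by Algorithm 1 can succeed.*

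*Proof.* Start, Primitive, Prefix and Call preserve validity directly from the definitions. Exchange does so by Lemma 11.

For the other rules, take a witnessing history for each premise. Call one the *host* and the other the *guest*. Rename the guest so that the two share only the objects common to their windows, and glue them by Lemma 9. The result realises the host's view. Traces readable in either history remain readable in the same blocks, and within a block the guest comes first.

- For Import, the guest is the second premise. The renaming fixes $P$ and $\tau$, so the conclusion is valid.
- For Update, the guest is again the second premise. The glued history ends with the guest's atoms as they were at the end of the guest. The renamed $o$ is therefore executable and justified. Append its result as a new block. It has the same effect on atoms over $S$ as $o$ has.
- For Sequence, the guest is the first premise. Its trace is read by the end of the guest's part of block $t$. The host's trace starts no earlier, so their concatenation is readable.
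- For Parallel, merge the two traces in the order of the positions at which they are read.

The last assertion follows from Lemma 8. ∎

**Theorem 4.** *If $\Lambda$ is repeatable, Algorithm 1 reports every top-level goal that can succeed.*

*Proof.* Call a claim, with a view of any length, *covered* if the algorithm derives it with $(h,i)$ replaced by some $\approx$-equivalent pair. By Exchange, the algorithm then derives every such variant with at most $\lambda$ states.

Consider an instance of one of rules 2–8 whose premises are covered. Suppose that their views are restrictions of a single view $f$ on the union of their windows or, for Sequence, of $f$ and $f_{\le t}$. Then the conclusion is covered too. To see this, use Lemma 10(b) to shorten $f$ to fewer than $\lambda$ states, preserving the signatures of $f$ and of its prefixes at the positions $i,t$ used by the rule. The restrictions of the short view give another instance of the same rule. By Lemma 10(a), its premises and conclusion are equivalent to the original ones.

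Now fix a history $B_0\ldots B_m$. Let $h^S_j$ be the restriction of $B_0\ldots B_j$ to $S$. We prove two statements for all windows $S$, by induction on $j$.

- **(A)** $\langle S,h^S_j\rangle$ is covered.
- **(B)** If $P$ and $\tau$ are over $S$, and $u\in L(P,\tau)$ is readable along $B_i\ldots B_j$, then $\langle S,h^S_j,i,P,\tau\rangle$ is covered.

For (A) with $j=0$, use Start: by Definition 3, $B_0|_S\models I$. If $j>0$ and $B_j=B_{j-1}$, the signature has not changed. Otherwise the step has a justification $(o,g,u)$. Let $T$ consist of $C$ and the objects of $g$ and $o$, so that $T$ is a window. Apply Update to (A) for $S$ and (B) for $T$, both at $j-1$.

For (B), use an inner induction on the length of $u$, and then on the size of $P$.

- If $P$ is $\mathit{nil}$ or primitive, apply Primitive to (A).
- Let $P=P_1;P_2$. If $\tau$ is an update and $u\in L(P_1,\tau)$, use Prefix. Otherwise $u=u_1u_2$ with $u_1\in L(P_1,\checkmark)$ and $u_2\in L(P_2,\tau)$. For some $t$, these are readable along $B_i\ldots B_t$ and $B_t\ldots B_j$. Use Sequence.
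- Let $P=P_1\parallel P_2$. If $\tau=\checkmark$, then $u$ interleaves complete traces of $P_1$ and $P_2$, and Parallel applies. Otherwise a subsequence of $u$ lies in $L(P_1,\tau)$ or $L(P_2,\tau)$, and Prefix applies.
- Let $P=\ !e$. A context test is not an update, so $u=o\,u'$, where $o\in ops(?\psi)$ and $u'\in L(Q,\tau)$ for a ground rule $e:\psi\leftarrow Q$. Let the window $T$ consist of $C$ and the objects of this rule and of $\tau$. On $T$, use Primitive for $?\psi$ and the inner induction for $u'$. Then apply Sequence and Call, and Import the result into $S$.

The theorem follows from (B) and Lemma 8. ∎

### 5.3 Complexity and Limits

We can now state the main result and show that the algorithm's complexity class is optimal in each case.

**Theorem 5.** *For agents with repeatable actions, must, may and stable literals are computable. Each summary problem is complete for the class in the following table. The arity of event-goals is unrestricted.*

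| | belief predicates of arity at most $r$, for fixed $r\ge1$ | unrestricted arity |
|---|---|---|
| plain actions | EXPTIME | 2-EXPTIME |
| repeatable actions | 2-EXPTIME | 3-EXPTIME |

*Proof.* By Theorem 1 it suffices to treat the success problem. The upper bounds follow from Theorems 2–4. The number $N$ is polynomial for bounded arity and at most exponential otherwise. The number $\lambda$ is polynomial in $N$ for plain actions and exponential in $N$ otherwise.

*Plain actions, bounded arity.* Deciding whether a Datalog program entails a ground atom is EXPTIME-complete [7]. Turn each clause $e\leftarrow e_1,\ldots,e_j$ into the rule $e:\mathit{true}\leftarrow\ !e_1;\ldots;!e_j$, and let a top-level goal post the queried atom. That goal can succeed exactly when the atom is entailed.

*A common construction for the other cases.* Alternating space $M$ equals deterministic time $2^{O(M)}$ [5]. Take an alternating machine and an input on which it uses at most $M$ cells. Assume that universal configurations have two successors, and write configurations as words of length $M$.

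There are polynomial-size finite automata, reading two words in parallel, for the following properties:

- $init$ and $\mathit{fin}$: the first word is the initial configuration, or an accepting one;
- $\exists$: the first word is existential and the second is a successor of it;
- $\forall1$ and $\forall2$: the first word is universal and the second is its first, or second, successor.

For each automaton $A$ we shall define a read-only event-goal $scan_A(X,Y)$. We use these rules, all with context $\mathit{true}$:

$$\begin{aligned}
main&\leftarrow\ !scan_{init}(X,X)\parallel\ !acc(X)\\
acc(X)&\leftarrow\ !scan_{\mathit{fin}}(X,X)\\
acc(X)&\leftarrow\ !scan_{\exists}(X,Y)\parallel\ !acc(Y)\\
acc(X)&\leftarrow\ !scan_{\forall1}(X,Y)\parallel\ !scan_{\forall2}(X,Z)\parallel\ !acc(Y)\parallel\ !acc(Z).
\end{aligned}$$

Call a ground goal readable if one of its complete traces is. We ensure two properties.

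1. Each history along which $main$ is readable assigns a word $w(x)$ of length $M$ to every object $x$. If $scan_A(x,y)$ is readable along it, then $A$ accepts $(w(x),w(y))$.
2. For each assignment of such words to finitely many objects, there is one history along which $scan_A(x,y)$ is readable whenever $A$ accepts $(w(x),w(y))$.

By Lemma 8 and property 1, a successful decomposition of $main$ gives an accepting computation tree. Conversely, name the nodes of an accepting tree by objects and apply property 2. The scans are composed in parallel, so their traces merge into a readable complete trace of $main$. Below, $n$ is a sufficiently large polynomial in the input length.

*Plain actions, unrestricted arity.* Let $M=2^n$ and use no updates. For each letter $a$, take a predicate $sym_a(X,\mathbf d)$, where $\mathbf d$ is an $n$-tuple that will range over the constants $0,1$. Let $is_a(X,\mathbf d)$ say that $a$ is the only letter for which this atom holds. This defines the letter of $w(X)$ at position $\mathbf d$; where no $is_a$ holds, choose any letter.

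Introduce goals $scan_{q,q'}(X,Y,\mathbf d)$ for automaton states $q,q'$ and tuples of length at most $n$. For $|\mathbf d|<n$, the goal chooses $q''$ and calls $scan_{q,q''}(X,Y,\mathbf d0)$ and $scan_{q'',q'}(X,Y,\mathbf d1)$. For $|\mathbf d|=n$, it chooses a transition from $q$ to $q'$, on letters $(a,b)$, and tests $is_a(X,\mathbf d)\land is_b(Y,\mathbf d)$. The goal $scan_A$ starts with the empty tuple, an initial state and an accepting state. Both properties hold, which gives 2-EXPTIME-hardness.

*Repeatable actions, arity one.* We now spell out words over time, using unary predicates $sym_a$ and a clock. The clock has propositions $c_j,d_j$ for $0\le j\le m$. Each of the following is the body of a top-level goal, for all $j<m$, truth values $v,v'$ and letters $a$:

- the addition $+c_0$;
- an action that requires $c_0$ and $c_j=v$, and sets $d_j$ to $v$;
- an action that requires $c_0$, $c_j=v$ and $d_j=v'$, and sets $c_{j+1}$ to the exclusive or of $v$ and $v'$;
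- an action that requires $\neg c_m$ and makes $a$ the only letter with $sym_a(X)$.

No action writes an atom that it tests, so all are repeatable.

Prefix the body of $main$ with the tests $?(\neg c_0\land\neg c_j\land\neg d_j)$ for all $j$. The atom $c_0$ is never deleted, and the other clock atoms cannot change while it is false. So if $main$ is readable, all clock atoms are initially false.

Then $c_0$ changes at most once, and $d_j$ changes at most as often as $c_j$. The atom $c_{j+1}$ changes at most as often as $c_j$ and $d_j$ together. Hence $c_m$ changes at most $2^m$ times, and it is true during at most $M=2^{m-1}$ maximal periods.

This number can be attained. Add $c_0$, and respond to each change of $c_j$ with $j<m$ as follows: make $c_{j+1}$ true, respond to that change, copy $c_j$ to $d_j$, make $c_{j+1}$ false, and respond again.

Letters are fixed during each period in which $c_m$ is true, and can be set freely before it. Let the $t$-th letter of $w(x)$ be the letter of $x$ in the $t$-th period, choosing any letter if there is no unique one. For each automaton transition from $q$ to $q'$ on $(a,b)$, give $scan^1_{q,q'}(X,Y)$ the body

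$$?\neg c_m;\ ?(c_m\land is_a(X)\land is_b(Y)).$$

Let $scan^{j+1}_{q,q'}$ choose $q''$ and call $scan^j_{q,q''}$ and then $scan^j_{q'',q'}$. Let $scan_A$ call level $m$ with an initial and an accepting state. A complete scan reads letters in $M$ distinct periods, so it reads every period, in order. Both properties follow. Taking $m=n+1$ gives 2-EXPTIME-hardness.

*Repeatable actions, unrestricted arity.* Use the same construction with $m=2^n-1$. Write the index $j$ in binary, as $n$ arguments of $c$, $d$ and $scan$. The passage from $j$ to $j+1$ is described by the $n$ patterns

$$(\mathbf z,0,1,\ldots,1)\mapsto(\mathbf z,1,0,\ldots,0),$$

so polynomially many rules and actions suffice. A recursive goal performs the initial tests.

The actions remain repeatable because $0\ne1$. An instance whose $\mathbf z$ contains other objects writes no atom with a binary index, and is therefore irrelevant. Now $M=2^{2^n-2}$, which gives 3-EXPTIME-hardness. ∎

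It is known that atomic test-and-set makes verification of recursive processes undecidable (see [11]). With first-order variables, recursion is not even needed, and any non-repeatable action suffices.

**Theorem 6.** *Let $\Lambda$ be any fixed action-library that is not repeatable. Then all three summary problems are undecidable for agents with action-library $\Lambda$. This holds even if $I$ is empty, plan-bodies contain neither event-goals nor $\parallel$, and all predicates not occurring in $\Lambda$ have arity at most one.*

*Proof.* Choose a ground action $lock$ whose operator falsifies a non-empty set $F$ of its precondition literals. Let $release$ be a sequence of additions and deletions that restores the literals of $F$, one at a time. For a program $P$ over new predicates, call $\langle\!\langle P\rangle\!\rangle=lock;P;release$ a *section*. Once a section starts, $lock$ is disabled until that section's last step. So sections never overlap.

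We simulate a finite-state machine with a queue. It starts in state $q_0$ with one symbol $\sigma_0$ in the queue. Each transition appends a symbol or removes a given symbol from the front, and removal requires at least two symbols in the queue. Reachability of a state $q_f$ is undecidable, because the usual simulation of a Turing machine by rotating its tape never empties the queue. We may assume that every symbol has a removing transition, if necessary from an unreachable state.

For each state $q$, use *control propositions* $q$ and $\hat q$. Let $idle$ say that no control proposition holds. Define

$$new=(X\ne Y\land\neg used(X)\land\neg used(Y)),\qquad [c\to c'\mid\phi\mid U]=\langle\!\langle ?(c\land\phi);U;-c;+c'\rangle\!\rangle .$$

There are two top-level goals, $cell$ and $main$, and all contexts are $\mathit{true}$. For each symbol $\sigma$, the goal $cell$ has all bodies $P_1;P_2;P_3$ of the following form.

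- $P_1=[q\to\widehat{q'}\mid new\mid +used(X);-head(X)]$, for a transition from $q$ to $q'$ that appends $\sigma$. If $\sigma=\sigma_0$, then $P_1$ may instead be the *initial section* $\langle\!\langle ?(idle\land new);+used(X);+head(X);+q_0\rangle\!\rangle$.
- $P_2=[\hat p\to p\mid used(Y)\mid\mathit{nil}]$, for a state $p$.
- $P_3=[r\to r'\mid head(X)\mid +head(Y)]$, for a transition from $r$ to $r'$ that removes $\sigma$.

The body of $main$ is $\langle\!\langle ?idle\rangle\!\rangle;\langle\!\langle ?q_f\rangle\!\rangle;+done$.

Suppose $main$ finishes. Every completed cell section leaves a control proposition true, so none precedes the first section of $main$. The first cell section is therefore an initial section. From then on, exactly one control proposition holds between sections.

Whenever this proposition is an unhatted state $q$, the following invariant holds. Let $1,\ldots,n$ be the cells that have executed $P_1$, in order, with objects $(X_i,Y_i)$.

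- The $X_i$ are distinct and used, $Y_i=X_{i+1}$ for $i<n$, and $Y_n$ is unused.
- Exactly the cells before $n$ have executed $P_2$.
- For some $j\le n$, exactly the cells before $j$ have finished. Among $X_j,\ldots,X_n$, only $X_j$ satisfies $head$.
- The machine can reach state $q$ with the symbols of cells $j,\ldots,n$ in its queue.

The initial section establishes the invariant. After a new cell executes $P_1$, the next cell section must be $P_2$ of cell $n$ or $n+1$. Since $Y_{n+1}$ is unused, it belongs to cell $n$, and its test forces $Y_n=X_{n+1}$. This simulates an append. The only other possible cell section is $P_3$ of cell $j$, with $j<n$, which simulates a removal. So the invariant is preserved, and $q_f$ is reachable.

Conversely, any computation reaching $q_f$ can be simulated in this way, with one cell for each queue entry. Start from a belief base in which $lock$ is executable and the new predicates are empty.

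Thus $q_f$ is reachable exactly when $done$ is a may literal of $main$. It is unreachable exactly when $\neg done$ is a must literal, and exactly when $\neg done$ is a stable literal. ∎

## 6 AN APPLICATION TO PLANNING

In [9], must literals serve as the effects of abstract planning operators. Ours can be used in the same way, now also for recursive and partially ordered goals. Split each action into a test and its effects, let $I$ be empty, and take $G=\{e\}$. Every successful HTN execution of $e$ gives a run, and its final belief base satisfies every literal that its trace leaves. So every must literal that we compute holds after every successful HTN execution. For isolated execution this method is sound, though not complete in general.

It does find the missed literal in each of the four examples of incompleteness in [9]. The first, an impossible branch, appeared in Section 5.1. In the second, the literal is tested by a context condition and never mentioned again, so every complete trace leaves it. The last two depend on a context condition forcing two variables to be equal or different, and runs use only the ground instances that respect this.

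A planner's output raises a further question. An abstract plan is executed once, and its actions may be indivisible and non-repeatable. Will it achieve its goal while the agent's other intentions keep running? In the following theorem, runs contain one extra intention, a ground instance $P\theta$, and Definition 4 is applied to that intention.

**Theorem 7.** *Let $\mathcal A$ have repeatable actions. Let $P$ be a program over a non-recursive plan-library with arbitrary STRIPS actions, executed once alongside the intentions of $\mathcal A$. Then the must, may and stable literals of $P$ are computable. For a condition $\gamma$ over the variables of $P$, it is decidable whether $\gamma\theta$ holds at the end of every run in which $P\theta$ has finished.*

*Proof.* An execution of $P$ uses a bounded number of rule instances. Up to renaming, we can therefore list all pairs of a substitution $\theta$ and a complete trace $o_1\ldots o_r$ of $P\theta$. It suffices to decide, for each pair, whether the trace occurs in a run, and whether it occurs in a run that ends with $\neg\gamma\theta$.

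Make the objects of the pair constants. Add propositions $t_0,\ldots,t_r$, and let $I$ require that only $t_0$ among them is initially true. Obtain $\hat o_j$ from $o_j$ by adding the precondition $t_{j-1}$ and the effects $\neg t_{j-1}$ and $t_j$. Allow each $\hat o_j$ to fire whenever its precondition holds, without belonging to an intention. Our questions become success problems for goals with contexts $t_r$ and $t_r\land\neg\gamma\theta$.

Allow such steps in histories without justification. In Lemma 8 they are simply carried over between run and history. Use the general notion of kind, and add one rule to the algorithm: from $\langle S,h\rangle$ with $s_n\models pre(\hat o_j)$, derive $\langle S,h\cdot s_n[\hat o_j]\rangle$. Since $\hat o_j$ is over $C$, this rule is sound, and it supplies the extra case of (A) in Theorem 4.

Lemma 9 uses repeatability only for the guest's step between two blocks. If that step is $\hat o_j$, it changes only atoms over $C$. The host's step has already given them the same values, so we omit it. Lemmas 10 and 11 are unaffected. ∎

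## 7 DISCUSSION & FUTURE WORK

For function-free plans with quantifier-free conditions, run by any number of intentions without failure recovery, one property of the actions decides whether exact summaries can be computed. Recursion, partial order, predicate arity and the number of objects play no part in that boundary. Allowing arbitrarily many intentions is what makes the positive result possible. Whenever an update is needed again, another intention can supply it, using its own copies of the unshared objects.

If an agent limits its number of intentions or follows a particular scheduler, its runs are a subset of ours. Our must and stable literals then remain sound, and our may literals become an over-approximation. We have not addressed precondition summaries, which [9] obtains from its assumption that context conditions guarantee success.

Two directions seem most useful. The first is failure recovery. Concluding that no rule applies means testing that no suitable object exists, and gluing does not preserve such tests. The second is implementation. Algorithm 1 enumerates views in full, whereas a practical version would generate only the atoms and claims needed for a given query.

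## Appendix

All lemmas assume repeatable actions. The first is our version of the copycat argument of [11, 14].

**Lemma 8.** *An intention for a ground top-level goal $g$ finishes in some run if and only if a trace in $L(!g,\checkmark)$ is readable along some history.*

*Proof.* In a run, $post(o)$ holds immediately after $o$ is executed. So each intention's trace so far is readable along the belief bases so far. The belief bases of the run therefore form a history with the required property.

Conversely, take a history and a readable complete trace. Create one intention for that trace and one for the trace of each justification. While the belief base is $B_p$, let every intention execute the operators that it reads at position $p$. Since $B_p\models pre(o)\cup\mathit{eff}(o)$ for each of these, they are executable and change nothing. If $B_{p+1}\ne B_p$, the intention for that step's justification has now executed its whole trace, and it performs its update. This gives the required run. ∎

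A *support* of a history is a finite set containing $C$ and all objects in its belief bases and its chosen justifications. When a history witnesses a claim, we also include the window and the objects of the witnessing trace.

**Lemma 9 (Gluing).** *Let a host history with support $D\supseteq S$ realise $s_0\ldots s_n$ on $S$. Let a guest history with support $D'\supseteq T$ realise $s'_0\ldots s'_m$ on $T$, where $m\le n$. Suppose that $D\cap D'=S\cap T$, and that $s_0\ldots s_m$ agrees with $s'_0\ldots s'_m$. Then some history with support $D\cup D'$ realises $s_0\ldots s_n$ on $S$ and has the following properties.*

*(a) For $t\le m$, its block $t$ passes through the guest's block $t$, as restrictions to $D'$, and then through the host's block $t$, as restrictions to $D$. For $t>m$, its block $t$ restricts on $D$ to the host's block $t$.*

*(b) The last belief base of its block $m$ restricts on $D'$ to the guest's last belief base. All later steps are steps of the host.*

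*Proof.* Call an atom *shared* if it is over $S\cap T$. These are exactly the atoms that are over both $D$ and $D'$.

Start with the union of the two initial belief bases. They agree on shared atoms, so the union restricts to each of them on its support. The union satisfies $I$. Ground conditions mention only $C$. If an instance of the atom $b$ in a constraint $\forall\mathbf x(b\to\phi)$ is true, then it is over one of the supports, and the corresponding instance of $\phi$ is over the same support.

Suppose that $t\le m$, and that the current belief base restricts to the start of block $t$ in both histories. Replay the steps inside the guest's block. They affect only atoms over $D'$ and restore the shared atoms, so the restriction to $D$ is unchanged at the end. Next replay the steps inside the host's block. For the same reason, the restriction to $D'$ is unchanged at the end of these. Both histories are now at the end of block $t$.

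If $t<n$, take the host's step to its next block. This step opens block $t+1$ of the new history.

If also $t<m$, the shared atoms now have their values in $s'_{t+1}$. Should the guest's step to its next block change nothing, no more is needed. Otherwise let $o$ be its operator. The unshared preconditions of $o$ still hold. By repeatability, its shared preconditions hold in $s'_{t+1}$, as do its shared effects. So $o$ is executable and changes no shared atom. After executing it, both histories are at the start of block $t+1$.

After block $m$, replay only the host. Each new block begins and ends with the same restriction to $D$ as the host's block, so the host's view is realised. Properties (a) and (b) hold by construction.

Finally, before any step is replayed, all earlier belief bases of its own history have appeared, in order, as restrictions to that history's support. Its justification therefore remains readable. ∎

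**Lemma 10.** *(a) The signature of a view $h$ determines the signatures of its restrictions. Together with a state $s$, it determines $sig(h\cdot s)$.*

*(b) Let $f$ be a view on at most $|C|+4k$ objects, with positions $i\le t$. There is a view $f'$ with fewer than $\lambda$ states, and positions $i'\le t'$, such that $(f,i)\approx(f',i')$ and $(f,t)\approx(f',t')$.*

*Proof.* (a) If two steps have the same kind, then their restrictions either both change nothing or have the same kind. So old steps restrict to old steps. The new steps of a restriction are found by restricting the new steps of $h$, and discarding those that change nothing or repeat a kind. For the second assertion, the signature records the last state and all kinds that have occurred.

(b) Cut $f$ at its new steps and at positions $i$ and $t$. If there are $K$ kinds, this leaves at most $K+3$ *stretches* of old steps, some possibly consisting of a single state. Replace each stretch by a shortest walk with the same endpoints that uses only kinds occurring before the stretch. The three signatures are unchanged.

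In general $K\le4^N$, and a shortest walk has at most $2^N$ states. In the plain case $K\le2N$. Each atom on which the endpoints differ was given its final value during the stretch, by a step of an old kind. Changing each such atom once gives a walk with at most $N+1$ states. ∎

**Lemma 11.** *Exchange preserves validity.*

*Proof.* Let a history $H$ with support $D$ realise $h=s_0\ldots s_n$ on $S$. We first show how to delete and insert loops.

*Deletion.* If $s_p=s_q$ with $p<q$, merge blocks $p,\ldots,q$. The same history then realises the view with that loop deleted.

*Insertion.* Let $s_p=z_0,z_1,\ldots,z_r=s_p$ be a loop in which every step either changes nothing or has a kind that occurs in $h_{\le p}$. For each changing step $(z_{j-1},z_j)$, choose $t<p$ such that $(s_t,s_{t+1})$ has the same kind. Copy blocks $0,\ldots,t$ of $H$, renaming all objects of $D\setminus S$ to fresh ones. Let $o_j$ be the renamed operator that leads from block $t$ to block $t+1$ in $H$.

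Glue these copies to $H$ as guests, one after another, by Lemma 9. From the start of block $p$ onwards, only steps of $H$ remain. At that point, the unshared atoms of the $j$-th copy have the values they had just before $o_j$, and the trace justifying $o_j$ has been read.

At the start of block $p$, perform the steps of the loop in order, using $o_j$ for each changing step and repeating the belief base for each other step. In the general case, $(z_{j-1},z_j)=(s_t,s_{t+1})$, so $o_j$ is executable and produces $z_j$ on $S$. In the plain case, $o_j$ has no precondition and sets the required literal. Each $o_j$ affects only atoms over $S$ and atoms of its own copy.

After the loop, all atoms over $D$ have their previous values, and the rest of $H$ can proceed with its justifications intact. Give each of $z_0,\ldots,z_{r-1}$ a block containing one belief base. The result realises the view with the loop inserted. Anything over $D$ that was read in block $t$ is now read in block $t$ if $t<p$, and in block $t+r$ otherwise.

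*Reversal.* An old changing step $(s,s')$ can be undone using kinds that occurred before it. In the general case the same step occurred earlier, and the part of the view between the two occurrences leads from $s'$ to $s$. In the plain case the same literal was made true earlier, so its complement was made true in between.

*Exchange.* Let $(h,i)\approx(h',i')$. Cut both views at their new steps and at their marked positions $i$ and $i'$. The resulting stretches correspond one to one. Corresponding stretches have the same endpoints, are preceded by the same kinds, and lie on the same side of the mark.

Let $v$ and $v'$ be corresponding stretches from $y$ to $z$. By reversal, there is a walk $w$ from $z$ to $y$ that uses only kinds occurring before $v$. Insert the loop $w\,v'$ at the end of $v$, and then delete the loop $v\,w$. This replaces $v$ by $v'$.

If the stretch lies before the mark, the mark and all reads of the witnessing trace shift by the same number of blocks. If it lies after the mark, the mark stays in place and no read moves before it. In both cases the claim remains valid. Replacing all the stretches turns $(h,i)$ into $(h',i')$. ∎
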